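\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{tikz}
\usepackage[margin=1in]{geometry}
\usepackage[margin=.1in,font=small]{caption}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\expe}{\mathbb{E}}

\title{Gradual Release of Sensitive Data by Running Minima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a noisy copy of a private vector $u\in\reals^n$ has been published, and that its owner later agrees to a weaker privacy guarantee. Koufogiannis, Han, and Pappas proved that the earlier release costs nothing. There is a noise process $\{V_\epsilon\}_{\epsilon>0}$ such that the responses $u+V_\sigma$, $\sigma\le\epsilon$, are jointly $\epsilon$-private, while the last one has the optimal mean-squared error of a single $\epsilon$-private response.

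We give a short, self-contained proof. Our noise is the difference of two independent running minima of exponential variables. Shifting its whole history by $a$ is the same as conditioning on an event of probability $e^{-\epsilon|a|}$, and the privacy inequality follows in one line. Optimality follows by applying the definition of privacy to a half-space and its complement. The proof covers the continuum of privacy levels directly and uses no densities, characteristic functions, induction, or duality.
\end{abstract}

\section{Introduction}
A differentially private mechanism \cite{dmns} hides its input behind noise whose size is set by a privacy level $\epsilon$. This level may be revised after a response is already public, for instance when a buyer pays for a better copy of the same data. If it moves from $\epsilon_1$ to $\epsilon_2>\epsilon_1$, the obvious course is to spend the difference on an independent Laplace response. That response has variance $2/(\epsilon_2-\epsilon_1)^2$ per coordinate, whereas a single release at level $\epsilon_2$ would have had variance $2/\epsilon_2^2$.

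Koufogiannis, Han, and Pappas \cite{khp} showed that correlated noise removes this loss entirely. Their proof and the later ones rest on a computation with the Laplace distribution. Here we obtain the theorem from the memorylessness of the exponential distribution.

\subsection{Our Results}
We prove both forms of the main theorem of \cite{khp}. As in that paper, \textit{$\epsilon$-private} refers to Lipschitz privacy for the $\ell_1$-norm (Definition~\ref{def:privacy}). A noise vector is \textit{optimal at level $\epsilon$} if it minimizes $\expe\|W\|_2^2$ among all input-independent $W$ for which $u\mapsto u+W$ is $\epsilon$-private.

\begin{theorem}[Gradual Release \cite{khp}]\label{thm:main}
Let the private data $u$ range over $(\reals^n,\ell_1)$.
\begin{itemize}
\item[\textbf{A.}] For any levels $0<\epsilon_1\le\cdots\le\epsilon_m$, there are random vectors $N_1,\ldots,N_m$ such that, for every $j$, the mechanism $u\mapsto(u+N_1,\ldots,u+N_j)$ is $\epsilon_j$-private and $N_j$ is optimal at level $\epsilon_j$.
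\item[\textbf{B.}] There is a stochastic process $\{V_\epsilon\}_{\epsilon>0}$ such that, for every $\epsilon>0$, the mechanism $u\mapsto\{u+V_\sigma\}_{\sigma\in(0,\epsilon]}$ is $\epsilon$-private and $V_\epsilon$ is optimal at level $\epsilon$.
\end{itemize}
\end{theorem}

The idea is easiest to see in Part A with $n=1$ and distinct levels. Put $\epsilon_0=0$, take independent exponential variables $Z_k,Z_k'$ of rate $\epsilon_k-\epsilon_{k-1}$, and set
\begin{align}\label{eqn:finite}
N_j=\min(Z_1,\ldots,Z_j)-\min(Z_1',\ldots,Z_j').
\end{align}
For $a\ge0$, the event that $Z_1,\ldots,Z_j$ all exceed $a$ has probability $e^{-\epsilon_j a}$. By memorylessness, conditioning on it adds $a$ to each of these variables, and hence to each of $N_1,\ldots,N_j$. So, with probability $e^{-\epsilon_j a}$, the mechanism run on $u$ behaves exactly like the mechanism run on $u+a$. The second minimum does the same for $u-a$. This is $\epsilon_j$-privacy.

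The complete proof consists of Proposition~\ref{prop:lower}, Lemma~\ref{lem:shift}, and the few lines of Subsection~\ref{sec:high}. Its only outside ingredient is the standard Poisson point process, which supplies the variables $Z_k$ for all choices of levels at once. The remaining sections record consequences. In particular, our process has the same law as the lazy Markov process of \cite{khp}, so \eqref{eqn:finite} is also a simpler way to sample that process.

\subsection{Previous Work}
The proof in \cite{khp} writes down a joint density for two levels, with a singular part on the diagonal. It integrates this density to find the marginals, differentiates it to verify privacy, and then uses induction on the number of levels. Optimality is imported from \cite{khpopt}, where it is proved by duality for an infinite-dimensional linear program.

The simplest earlier route that we know begins with the characteristic function $\phi_\epsilon(t)=\epsilon^2/(\epsilon^2+t^2)$ of the Laplace distribution and the identity
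\begin{align}\label{eqn:ratio}
\frac{\phi_{\epsilon_1}}{\phi_{\epsilon_2}}=r^2+(1-r^2)\,\phi_{\epsilon_1},\qquad r=\frac{\epsilon_1}{\epsilon_2}\le1.
\end{align}
Thus a Laplace variable can be turned into a wider one by adding independent noise. One builds a chain backwards from the most accurate response, and invokes the privacy of the Laplace mechanism and resilience to post-processing. The backward step is already in \cite{khp}. Ligett et al.\ \cite{ligett} use the chain for noise reduction, Andersson et al.\ \cite{andersson} generalize it to other additive noise, and Wang et al.\ \cite{wang} present it through \eqref{eqn:ratio}. A continuum of levels takes a further step, either an extension theorem or an explicit construction. Whitehouse et al.\ \cite{whitehouse} sum Laplace jumps at the times of an inhomogeneous Poisson process, for levels below a fixed bound, and compute the marginals by characteristic functions. Rogers et al.\ \cite{rogers} use the L\'evy measure of the Laplace distribution. On this route, optimality remains a separate theorem, and relaxing a level that has already been used requires reversing the chain.

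In our proof, one conditioning argument replaces the identity, the backward chain, the privacy of the Laplace mechanism, the post-processing step, and the passage to the continuum. We do not even need to know that the noise is Laplace-distributed.

The ingredients are classical. The running minimum is an extremal process in the sense of Dwass \cite{dwass}, and the planar Poisson representation of such processes is due to Pickands \cite{pickands}. Its independent increments in reversed time, which reappear in Subsection~\ref{sec:process}, are also known; see Pitman and You \cite{pitman} and the references there. It is a textbook fact that the difference of two independent exponential variables of equal rate is Laplace, and exponential noise is used to hide shifts in one direction in one-sided differential privacy \cite{onesided}. The proof of Proposition~\ref{prop:lower} compares translates of a set, as packing lower bounds do \cite{hardt}, and may well be folklore. Our contribution is the use of running minima to prove Theorem~\ref{thm:main}, which we have not seen elsewhere.

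\section{Background Information}
\subsection{Lipschitz Privacy}
\begin{definition}[Lipschitz Privacy \cite{chatz,khpopt}]\label{def:privacy}
For $\epsilon>0$, a mechanism $Q$ with inputs in $\reals^n$ is \emph{$\epsilon$-private} if, for all inputs $u,u'$ and all measurable sets $S$ of responses,
\begin{align}\label{eqn:privacy}
\prob(Qu\in S)\ge e^{-\epsilon\|u-u'\|_1}\,\prob(Qu'\in S).
\end{align}
\end{definition}

Since $u$ and $u'$ can be exchanged, this says that $\ln\prob(Qu\in S)$ is $\epsilon$-Lipschitz in $u$. It implies $\alpha\epsilon$-differential privacy when inputs within distance $\alpha$ are adjacent. When the response is a path, measurability refers to the $\sigma$-algebra generated by its values. We write $V_{\le\epsilon}$ for the path $\{V_\sigma\}_{\sigma\in(0,\epsilon]}$, and $u+V_{\le\epsilon}$ for that path with $u$ added to every value.

\subsection{Poisson Point Processes}
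A \textit{unit-rate Poisson process} on the quadrant $(0,\infty)^2$ is a random countable set of points with two properties. The number of points in a Borel set is Poisson with mean equal to its area, and the points in disjoint sets are independent. These properties determine its law. To construct it, place a Poisson$(1)$ number of independent uniform points in each unit square, independently across squares \cite{last}. In particular, a set of area $\lambda$ contains no point with probability $e^{-\lambda}$.

\subsection{Optimality of the Laplace Mechanism}
The following bound is due to \cite{khpopt}. We prove it directly.

\begin{proposition}\label{prop:lower}
If $u\mapsto u+W$ is $\epsilon$-private on $\reals^n$, then $\expe\|W\|_2^2\ge 2n/\epsilon^2$.
\end{proposition}
\begin{proof}
Fix a coordinate $i$, with basis vector $e_i$, and let $t>0$. Apply \eqref{eqn:privacy} with $u'=0$, first to $u=-te_i$ and $S=\{y:y^{(i)}>0\}$, then to $u=te_i$ and the complement of $S$:
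\begin{align*}
\prob(W^{(i)}>t)\ge e^{-\epsilon t}\,\prob(W^{(i)}>0),\qquad
\prob(W^{(i)}\le -t)\ge e^{-\epsilon t}\,\prob(W^{(i)}\le0).
\end{align*}
Adding gives $\prob(|W^{(i)}|\ge t)\ge e^{-\epsilon t}$. Hence $\expe|W^{(i)}|^2\ge\int_0^\infty 2te^{-\epsilon t}\,dt=2/\epsilon^2$. Sum over $i$.
\end{proof}

\begin{remark}
Part A is printed in \cite{khp} with $\epsilon_1\ge0$, although privacy is defined there only for positive levels. Level $0$ has to be excluded, since the tail bound above would force $|W^{(i)}|=\infty$ almost surely.
\end{remark}

\begin{remark}
Although Theorem~\ref{thm:main} does not require it, the same bound holds for the worst-case error of \textit{every} $\epsilon$-private mechanism $Q$ with responses in $\reals^n$. With $p(u)=\prob((Qu-u)^{(i)}>0)$, the same two comparisons give
\begin{align*}
\prob\big(|(Qu-u)^{(i)}|\ge t\big)\ge e^{-\epsilon t}\big(1+p(u+te_i)-p(u-te_i)\big).
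\end{align*}
Since $0\le p\le1$, the last factor has average at least $1-t/M$ over $u\in[-M,M]^n$. Integrating against $2t\,dt$ and summing over $i$ gives $\sup_u\expe\|Qu-u\|_2^2\ge 2n/\epsilon^2-4n/(M\epsilon^3)$. Now let $M\to\infty$.
\end{remark}

\section{Gradual Release of Private Data}
We first construct the noise for a real-valued input, at all levels simultaneously. Independent copies then give Theorem~\ref{thm:main}.

\subsection{Single-Dimensional Case}
Let $\Pi$ and $\Pi'$ be independent unit-rate Poisson processes on $(0,\infty)^2$. Define
\begin{align}\label{eqn:process}
X_\epsilon=\min\{x:(s,x)\in\Pi,\ s\le\epsilon\},\qquad V_\epsilon=X_\epsilon-X'_\epsilon,
\end{align}
where $X'$ is obtained from $\Pi'$ in the same way; see Figure~\ref{fig:staircase}. Almost surely, every strip $(0,1/k]\times(0,\infty)$, $k=1,2,\ldots$, contains a point and every bounded set contains finitely many. So the minima exist for all $\epsilon>0$ at once.

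\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.85]
\fill[gray!25] (0,0) rectangle (5,1);
\node at (2.5,0.5) {\small no points};
\draw[->] (0,0) -- (8,0) node[right] {$s$};
\draw[->] (0,0) -- (0,4.2) node[above] {$x$};
\draw[dashed] (5,0) node[below] {$\epsilon$} -- (5,4);
\draw[dashed] (0,1) node[left] {$a$} -- (7.6,1);
\draw[thick] (0.5,4) -- (0.5,3.2) -- (1.5,3.2) -- (1.5,2.3) -- (3,2.3) -- (3,1.5) -- (5.8,1.5) -- (5.8,0.6) -- (7.6,0.6) node[right] {$X_s$};
\foreach \x/\y in {0.5/3.2,1.1/3.7,1.5/2.3,2.3/3.0,3/1.5,3.6/2.6,4.3/3.4,4.6/1.9,5.8/0.6,6.4/2.4,7.1/1.4,6.9/3.5}
  \fill (\x,\y) circle (2pt);
\end{tikzpicture}
\caption{The running minimum of $\Pi$. The shaded rectangle is empty with probability $e^{-\epsilon a}$. In that case, the staircase up to level $\epsilon$ is a fresh copy of the staircase, raised by $a$.}
\label{fig:staircase}
\end{figure}

\begin{lemma}[Shifting by Conditioning]\label{lem:shift}
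For every $\epsilon>0$:
\begin{enumerate}
\item $X_\epsilon$ is exponential with rate $\epsilon$, and $\expe V_\epsilon^2=2/\epsilon^2$.
\item For every $a\in\reals$, there is an event $E$ of probability $e^{-\epsilon|a|}$, determined by $(\Pi,\Pi')$, such that the conditional law of $V_{\le\epsilon}$ given $E$ is the unconditional law of $a+V_{\le\epsilon}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $a\ge0$, let $E=\{X_\epsilon>a\}$. This is the event that $\Pi$ has no point in $(0,\epsilon]\times(0,a]$, so $\prob(E)=e^{-\epsilon a}$. Thus $X_\epsilon$ is exponential with rate $\epsilon$, and $\expe V_\epsilon^2=2\operatorname{Var}X_\epsilon=2/\epsilon^2$.

Take the points of $\Pi$ above height $a$ and move them down by $a$. They form a unit-rate Poisson process on the quadrant, independent of $(E,\Pi')$. If $\tilde X$ is its running minimum, then $\tilde V=\tilde X-X'$ has the law of $V$ and is independent of $E$. On $E$, no point with $s\le\epsilon$ has been discarded, so
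\begin{align}\label{eqn:shift}
X_\sigma=a+\tilde X_\sigma\quad\text{and}\quad V_\sigma=a+\tilde V_\sigma\qquad\text{for all }\sigma\le\epsilon.
\end{align}
This proves the second claim for $a\ge0$. For $a<0$, apply the same argument to $\Pi'$ and $|a|$, since raising $X'$ by $|a|$ adds $a$ to $V$.
\end{proof}

\subsection{High-Dimensional Case}\label{sec:high}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let the $n$ coordinates of $V$ be copies of \eqref{eqn:process}, built from independent pairs of Poisson processes. Fix $\epsilon>0$ and $u,u'\in\reals^n$. Let $E_i$ be the event of Lemma~\ref{lem:shift} for coordinate $i$ and shift $(u'-u)^{(i)}$, and let $E=E_1\cap\cdots\cap E_n$. Each $E_i$ depends only on the $i$th pair, so $\prob(E)=e^{-\epsilon\|u-u'\|_1}$ and the coordinates remain independent given $E$. Hence, given $E$, the path $u+V_{\le\epsilon}$ has the unconditional law of $u'+V_{\le\epsilon}$. For every measurable set $S$ of paths,
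\begin{align*}
\prob(u+V_{\le\epsilon}\in S)\;\ge\;\prob(E)\,\prob(u+V_{\le\epsilon}\in S\mid E)\;=\;e^{-\epsilon\|u-u'\|_1}\,\prob(u'+V_{\le\epsilon}\in S).
\end{align*}
So the path is $\epsilon$-private, and in particular so is its last value $u+V_\epsilon$. Moreover, $\expe\|V_\epsilon\|_2^2=2n/\epsilon^2$, which is optimal by Proposition~\ref{prop:lower}. This proves Part B. For Part A, take $N_j=V_{\epsilon_j}$ and use the same inequality with $\epsilon=\epsilon_j$ and with sets $S$ that depend only on the values at $\epsilon_1,\ldots,\epsilon_j$.
\end{proof}

\subsection{Multiple Privacy Relaxations}
An implementation never has to generate $\Pi$. The height $Z_k$ of the lowest point in the strip $(\epsilon_{k-1},\epsilon_k]\times(0,\infty)$ is exponential with rate $\epsilon_k-\epsilon_{k-1}$, and disjoint strips are independent. Thus \eqref{eqn:process}, read at finitely many levels, is \eqref{eqn:finite}. Algorithm~\ref{alg:relax} evaluates it in the order in which responses are published. It stores two secret numbers per coordinate and needs no knowledge of future levels.

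\begin{algorithm}[ht]
\begin{algorithmic}
\Require Input $u\in\reals$, state $(\epsilon,X,X')$, initially $(0,\infty,\infty)$, and a new level $\epsilon_{\mathrm{new}}>\epsilon$.
\State Draw independent exponential variables $Z,Z'$ of rate $\epsilon_{\mathrm{new}}-\epsilon$.
\State $(\epsilon,X,X')\gets\big(\epsilon_{\mathrm{new}},\,\min(X,Z),\,\min(X',Z')\big)$
\State \Return $u+X-X'$
\end{algorithmic}
\caption{One relaxation of the privacy level, for one coordinate.}\label{alg:relax}
\end{algorithm}

\subsection{A Private Stochastic Process}\label{sec:process}
The process of \cite{khp} is specified by three properties, which determine its finite-dimensional distributions. They played no part in our proof. We verify them only to show that the two constructions agree.

\begin{proposition}\label{prop:same}
The process \eqref{eqn:process} has the following properties.
\begin{enumerate}
\item It is Markov.
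\item $V_\epsilon$ has the Laplace density $\frac{\epsilon}{2}e^{-\epsilon|x|}$.
\item It is lazy: for $\epsilon_1\le\epsilon_2$, the increment $V_{\epsilon_1}-V_{\epsilon_2}$ is independent of $V_{\epsilon_2}$, equals $0$ with probability $(\epsilon_1/\epsilon_2)^2$, and otherwise has density $\frac{\epsilon_1}{2}e^{-\epsilon_1|x|}$.
\end{enumerate}
\end{proposition}
\begin{proof}
Fix $\epsilon$ and let $D=\{X_\sigma-X_\epsilon\}_{\sigma\le\epsilon}$. By \eqref{eqn:shift}, conditioning on $X_\epsilon>a$ leaves the law of $D$ unchanged for every $a\ge0$, so $D$ is independent of $X_\epsilon$. The points of $\Pi$ with $s>\epsilon$ are independent of the pair $(D,X_\epsilon)$, and together with $X_\epsilon$ they determine $\{X_\tau\}_{\tau\ge\epsilon}$. The same holds for $X'$. Therefore $\{V_\sigma-V_\epsilon\}_{\sigma\le\epsilon}$ is independent of $\{V_\tau\}_{\tau\ge\epsilon}$. This gives the first property and the independence in the third.

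The characteristic function of $V_\epsilon$ is $|\epsilon/(\epsilon-\mathrm{i}t)|^2=\phi_\epsilon(t)$, which is the second property. By independence, $V_{\epsilon_1}-V_{\epsilon_2}$ has characteristic function $\phi_{\epsilon_1}/\phi_{\epsilon_2}$, and \eqref{eqn:ratio} identifies its law.
\end{proof}

The construction also explains the square in the third property. The lowest point of $\Pi$ with $s\le\epsilon_2$ has a uniform first coordinate, so it already has $s\le\epsilon_1$ with probability $\epsilon_1/\epsilon_2$. The noise stays unchanged when this happens for both $\Pi$ and $\Pi'$.

\section{Applications}
\subsection{General Queries and Colluding Recipients}
The uses of Theorem~\ref{thm:main} described in \cite{khp} can all be served by Algorithm~\ref{alg:relax}. Suppose that a query $F$ with values in $\reals^n$ changes by at most $\beta>0$ in $\ell_1$-norm between adjacent databases. Applying the theorem to $F/\beta$ shows that the responses $F+\beta V_\sigma$, $\sigma\le\epsilon$, are jointly $\epsilon$-differentially private. Hence recipients who are served from one sample path at different levels, and who pool their responses, are bound by the largest level among them.

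\subsection{Integer-Valued Data}
For $u\in\mathbb{Z}^n$, use the noise $\lfloor X_\epsilon\rfloor-\lfloor X'_\epsilon\rfloor$ in each coordinate. Rounding down commutes with integer shifts, so \eqref{eqn:shift} and the privacy proof apply unchanged. This noise is a difference of independent geometric variables, with mass proportional to $e^{-\epsilon|k|}$ at $k\in\mathbb{Z}$. We obtain gradual release of the geometric mechanism \cite{ghosh} over all positive levels. Versions with finitely many levels appear in \cite{gupte,wang}.

\section{Open Problems}
Our argument treats the coordinates separately, which is possible because the $\ell_1$-norm is a sum over coordinates. We do not know a comparably simple construction for noise with density proportional to $e^{-\epsilon\|v\|}$ under a general norm. Nor does the argument address the conjecture of \cite{khp} that lossless gradual release extends to arbitrary queries. Wang et al.\ \cite{wang} report that adding independent noise cannot in general move between levels of the discrete Gaussian or staircase mechanisms. It would be interesting to know whether a construction based on conditioning can succeed for the staircase mechanism.

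\end{document}
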